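\documentclass[fontsize=10pt,headings=small]{scrartcl}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{An inverse theorem for Gabor scattering with band-limited windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
\noindent
This paper proves a converse to the analysis of musical tones by Gabor scattering. The first layer uses a window whose Fourier transform is smooth, even, strictly log-concave and supported on $[-1,1]$, and a lattice $\alpha\Z\times\beta\Z$ with $\alpha<1/4$ and $\beta<2/3$. Its output is a nonnegative average over about $L$ frames. For every $f\in L^2(\R)$, the energy missed by this output is shown to be comparable to the squared distance from $f$ to the sums of separated partials, where each sum is charged for its amplitude and frequency variation, its phase drift and its beats. No signal model is assumed, and the constants do not depend on $L$, on the duration or on the number of partials. If the deeper layers are contractive and conserve energy, then a signal has nearly the same feature vector as a steady tone with resolved partials if and only if it is close to a slow frequency modulation of these partials, with linear bounds in both directions. Examples show that neither lattice threshold can be increased.

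\section{Introduction}
\noindent
Most systems that classify sound begin by taking the magnitudes of a time-frequency transform and averaging them over time. Averaging creates invariance, but it also removes information. Mallat's scattering transform \cite{Ma} passes the removed part to further layers of filters and moduli, and so provides a model of a convolutional network that can be analyzed. It was extended to general frames by Wiatowski and B\"olcskei \cite{WB} and to time-frequency filter banks by Czaja and Li \cite{CL}.

Bammer, D\"orfler and Harar \cite{BDH} built the construction on Gabor frames and called it Gabor scattering (GS). They studied it on tones $\sum_nA_n(t)e^{2\pi i\eta_n(t)}$ with harmonic frequencies. They showed that the first layer of a tone displays its partials, that the variation of the envelopes passes to the second layer, and that the features are stable under small frequency modulations of the partials. These results lead from a signal model to its features. A classifier has only the features, so it depends on the opposite implications. Which signals does the first layer capture? And if a signal has the features of a tone, must it be a deformation of that tone?

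In the present contribution we answer both questions for band-limited, log-concave windows and sufficiently fine lattices; the exact assumptions are (W), (G) and (O) in Section~\ref{sec:gs}. Let $Uf$ be the Gabor magnitudes of $f$, let $Sf$ be their average over about $L$ frames, and let $R(f)^2=\|Uf\|^2-\|Sf\|^2$ be the energy left to the deeper layers. Theorem~\ref{thm} states that, for every $f\in L^2(\R)$,
\[
R(f)^2\asymp\inf\Big\{\Big\|f-\sum_nA_ne^{2\pi i\eta_n}\Big\|_2^2+L^2\sum_n\int\big(A_n'^2+A_n^2\xi_n'^2\big)+\sum_n\int A_n^2(\eta_n'-\xi_n)^2+B^2\Big\}.
\]
The infimum runs over envelopes $A_n$, separated frequency tracks $\xi_n$ and phases $\eta_n$, and $B$ measures the beats between partials that share a channel. Thus the energy beyond the first output comes from a non-tonal residual, from modulation and from beats, and these sources cannot cancel. For energy-conserving networks, Corollary~\ref{cor} adds that frequency modulation of the partials is the only invariance of the whole feature vector at a steady tone with resolved partials. Section~\ref{sec:ex} shows that the lattice thresholds are sharp.

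\subsection{Scattering Energy, Sinusoidal Models and Phase Retrieval}
\noindent
And\'en and Mallat \cite{AM} showed that amplitude modulation and beats appear in the second scattering layer. Lostanlen, Cohen-Hadria and Bello \cite{LCB} used this layer as a numerical criterion for the interference of two sinusoids. For general signals, the energy of deep layers is bounded from above in \cite{CL,Wa}. Getter \cite{Ge} recently proved energy conservation for all Parseval filter banks with a low-pass channel, and Sobolev thresholds for deformation stability are given in \cite{GT}. Sinusoidal analysis goes back to McAulay and Quatieri \cite{MQ}. Its mathematical theory, for instance \cite{DLW,CNW}, assumes that the signal is a sum of modulated partials, possibly perturbed. We know of no earlier result that derives such a decomposition of an arbitrary signal from its scattering energy.

The second question is related to phase retrieval, which is never uniformly stable in infinite dimensions \cite{CCD}. For Cauchy wavelets, Mallat and Waldspurger \cite{MW} proved a local form of stability up to slowly varying phases. For the continuous Gaussian transform, stability holds up to one constant phase per component \cite{ADGY}, with constants governed by connectivity \cite{GR}, see also \cite{FG}. It also holds locally in $L^2$ at particular signals \cite{BDPRT}. Our estimates concern sampled and averaged magnitudes, compare a tone with an arbitrary signal, and have the same constants for all tones. In exchange, they allow the phases to drift and contain an additive term for the variation and the beats of the tone.

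\subsection{Rigidity Induced by Gabor Scattering}
\noindent
A band-limited function of constant modulus is a single sinusoid. This classical fact is not stable, because a slow glide in frequency also has nearly constant modulus. However, two overlapping channels weight the same glide with different slopes, so it changes the amplitude in at least one of them. Pairs of neighboring channels are also the basis of \cite{MW}.

Our main step turns this observation into a linear estimate that needs no lower bound on the amplitudes. The estimate is modeled on the geometric rigidity theorem of Friesecke, James and M\"uller \cite{FJM}. Its proof uses the blow-up and absorption scheme of elliptic regularity theory, cf.~\cite{Si}. We then assemble the sinusoids of the channels into chords and link the chords into tracks, with births and deaths as in \cite{MQ}.

\section{Materials and Methods}
\subsection{Gabor Scattering}\label{sec:gs}
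\noindent
We write $e_\xi(t)=e^{2\pi i\xi t}$, $\hat f(\xi)=\int fe_{-\xi}$, $T_xf=f(\cdot-x)$ and $M_\xi f=e_\xi f$. The spectrum of a function is the support of its distributional Fourier transform. The symbol $\|\cdot\|$ denotes the $\ell^2$ norm over all indices present, and $\|\cdot\|_I$ denotes the supremum norm on an interval $I$. Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(W)] The window $g$ has an even Fourier transform $\hat g\in C^\infty(\R)$, which vanishes outside $(-1,1)$ and satisfies $\hat g>0$ and $(\log\hat g)''<0$ on $(-1,1)$. An example is $\hat g(\xi)=\exp(-1/(1-\xi^2))$ for $|\xi|<1$.
\item[(G)] The lattice parameters satisfy $0<\alpha<1/4$ and $0<\beta<2/3$.
\item[(O)] The output-generating atom $\phi:\Z\to[0,\infty)$ has sum $1$. For an integer $L\ge1$ and a constant $\kappa$, we have $\phi(s)\ge1/(\kappa L)$ for $|s|\le L$ and $\phi(s)=0$ for $|s|>\kappa L$.
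\end{itemize}
Other bandwidths are obtained by rescaling time. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $g,\alpha,\beta$ and $\kappa$, as do the large constants $K,K_0,K_1$ used as thresholds. In particular, they do not depend on $L$.

Put $g_j=M_{\beta j}g$, $\gamma_j=\hat g(\cdot-\beta j)$, $t_k=\alpha k$ and $I_k=[t_k-1,t_k+1]$. The $j$-th \emph{channel} of $f$ is $F_j=f*g_j$. We often use that $\gamma_j(\xi)\gtrsim1$ when $\xi-\beta j$ lies in a fixed compact subset of $(-1,1)$. By (W),
\begin{equation}\label{eq:ratio}
\big(\log(\gamma_{j+1}/\gamma_j)\big)'>0\quad\text{on }\beta j+(\beta-1,1).
\end{equation}

\begin{Definition}[First Layer]
The first layer of $f\in L^2(\R)$, its output and the remainder are
\[
Uf(j,k)=|\langle f,M_{\beta j}T_{\alpha k}g\rangle|=|F_j(t_k)|,\qquad Sf=Uf*\phi,\qquad R(f)=\big(\|Uf\|^2-\|Sf\|^2\big)^{1/2}.
\]
Convolutions and shifts of arrays act on the time index $k$.
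\end{Definition}

The Gabor system is a frame, since the sampling theorem gives
\begin{equation}\label{eq:frame}
\sum_{j,k}|F_j(t_k)|^2=\frac1\alpha\int|\hat f|^2\sum_j\gamma_j^2\asymp\|f\|_2^2.
\end{equation}
For an array $u\in\ell^2(\Z^2)$ we write $u(k)=(u(j,k))_j$ and $\omega_L(u)=\max_{1\le s\le L}\|T_su-u\|$.

\begin{Definition}[Feature Extractor]
Let $\Phi f=(Sf,\Phi'f)$, where $\Phi'f$ collects the outputs of the layers $2,3,\dots$. We call $\Phi$ conservative if $\|\Phi f-\Phi h\|\le\|Uf-Uh\|$ and $\|\Phi f\|=\|Uf\|$ for all $f,h\in L^2(\R)$.
\end{Definition}

The linear output of layer $0$ is not included. If $\Phi$ is conservative, then $R(f)=\|\Phi'f\|$.

For an example, let $\phi$ be uniform on $\{-L,\dots,L\}$. Let each later layer use the filters $M_{m/(2L+1)}\phi$, $0\le m\le 2L$, with time step $1$, emit the channel $m=0$ and pass on the moduli of the others. These filters generate a Parseval Gabor frame for $\ell^2(\Z)$, which gives contractivity. A nonnegative sequence $x$ satisfies $\|x*\phi\|^2\ge\|x\|^2/(2L+1)$, so the propagated energy tends to zero and $\Phi$ is conservative. This is the argument of \cite{CL}; see \cite{Ge} for general filters.

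\subsection{Musical Signal Model}
\noindent
We use the general model of \cite{BDH}, with any number of partials and with frequencies that need not be harmonic. We first describe a single instant.

\begin{Definition}[Chord]
A chord $C$ is a countable set of partials $(a,\xi)\in(0,\infty)\times\R$ with $\sum a^2<\infty$, whose frequencies are at least $1/2$ apart. The contribution of $(a,\xi)$ to channel $j$ is $a\gamma_j(\xi)$. We denote the largest contribution by $G_j(C)$ and the second largest by $\mu_j(C)$, counting missing contributions as $0$.
\end{Definition}

The sequence $G(C)$ is the ideal magnitude spectrum of the chord. The sequence $\mu(C)$ measures the depth of its beats, and it vanishes if no channel contains two partials. At most four partials contribute to a channel. Hence, whatever phases $\theta$ are given to the partials,
\begin{equation}\label{eq:mod}
\Big|\,\Big|\sum_{(a,\xi)\in C}a\gamma_j(\xi)e^{2\pi i\theta}\Big|-G_j(C)\Big|\le3\mu_j(C).
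\end{equation}
Note also that a point $\beta j$ is the nearest point of $\beta\Z$ for at most two frequencies of a chord.

\begin{Definition}[Score and Tone]
A score $\sigma$ is a countable family of locally absolutely continuous envelopes $A_n:\R\to[0,\infty)$ and tracks $\xi_n:\R\to\R$ such that $\sum_n\|A_n\|_2^2<\infty$,
\[
V(\sigma)^2:=\int v(t)^2dt<\infty,\quad\text{where }v^2=\sum_n\big(A_n'^2+A_n^2\xi_n'^2\big),
\]
and $|\xi_n(t)-\xi_m(t)|\ge1/2$ whenever $n\ne m$ and $A_n(t)A_m(t)>0$. A tone with score $\sigma$ is a function $f_{\sigma,\eta}=\sum_nA_ne^{2\pi i\eta_n}$, with real, locally absolutely continuous phases $\eta_n$ of finite drift
\[
J(\sigma,\eta)^2:=\sum_n\int A_n^2(\eta_n'-\xi_n)^2dt .
\]
\end{Definition}

The series converges in $L^2(\R)$ by Lemma~\ref{lem:freeze} below. Since $\sum_n\|A_n\|_{H^1}^2<\infty$, the pairs $(A_n(t),\xi_n(t))$ with $A_n(t)>0$ form a chord $\sigma(t)$ for every $t$. We set
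\[
G_\sigma(j,k)=G_j(\sigma(t_k)),\qquad\mu_\sigma(j,k)=\mu_j(\sigma(t_k)),\qquad B(\sigma)^2=\int\|\mu(\sigma(t))\|^2dt .
\]

\begin{Definition}[Distance to the Model]
For $f\in L^2(\R)$ let
\[
d(f,\sigma)=\inf_\eta\big\{\|f-f_{\sigma,\eta}\|_2+J(\sigma,\eta)\big\},\qquad
\mathcal D_L(f)=\inf_\sigma\big\{d(f,\sigma)+LV(\sigma)+B(\sigma)\big\}.
\]
\end{Definition}

The harmonic tones of \cite{BDH} have $\xi_n=n\xi_0$ and $\eta_n(t)=n\xi_0t$. If $\xi_0\ge2$, then $B=J=0$ and $V^2=\sum_n\|A_n'\|_2^2$.

\section{Theoretical Results}
\subsection{Gabor Scattering of Tones}
\noindent
We begin with the direction from the model to the transform. The first lemma expresses the remainder by time differences.

\begin{Lemma}[Averaging]\label{lem:avg}
For $f\in L^2(\R)$ we have $R(f)\asymp\omega_L(Uf)$ and $\|Uf-Sf\|\lesssim R(f)$.
\end{Lemma}

\begin{proof}
Let $u=Uf$. Since $Sf=\sum_s\phi(s)T_su$ and $\|T_su\|=\|u\|$,
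\[
R(f)^2=\sum_s\phi(s)\|T_su-Sf\|^2 .
\]
For $|s|\le\kappa L$, the triangle inequality gives $\|T_su-Sf\|\le(2\kappa+1)\omega_L(u)$. This bounds both $R(f)$ and $\|u-Sf\|$ by $(2\kappa+1)\omega_L(u)$. Conversely, for $1\le r\le L$ and $0\le s\le L$,
\[
\|T_ru-u\|\le\|T_su-Sf\|+\|T_{s-r}u-Sf\|.
\]
Squaring and summing over $s$ yields $(L+1)\|T_ru-u\|^2\le4\kappa L\,R(f)^2$.
\end{proof}

\begin{Lemma}[Frozen Tones]\label{lem:freeze}
The series $f_{\sigma,\eta}=\sum_np_n$, with $p_n=A_ne^{2\pi i\eta_n}$, converges unconditionally in $L^2(\R)$, and
\begin{equation}\label{eq:freeze}
\sum_{j,k}\Big|(f_{\sigma,\eta}*g_j)(t_k)-\sum_n\gamma_j(\xi_n(t_k))\,p_n(t_k)\Big|^2\lesssim V(\sigma)^2+J(\sigma,\eta)^2 .
\end{equation}
This holds for every Schwartz window $g$ and all $\alpha,\beta>0$.
\end{Lemma}

\begin{proof}
\textit{Step 1}: Assume first that the family is finite, and write $f=f_{\sigma,\eta}$. Freeze the tone at time $s$ by setting $P_s(t)=\sum_np_n(s)e^{2\pi i\xi_n(s)(t-s)}$. Then $f(t)=P_t(t)$ and
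\[
\partial_sP_s(t)=\sum_n\big[A_n'+2\pi iA_n(\eta_n'-\xi_n)+2\pi i(t-s)A_n\xi_n'\big](s)\;e^{2\pi i(\eta_n(s)+\xi_n(s)(t-s))}.
\]
We have $A_n'=0$ almost everywhere on $\{A_n=0\}$, so for almost every $s$ only the separated frequencies of $\sigma(s)$ occur. Ingham's upper inequality \cite{In} states that $\int_I|\sum z_ne_{\xi_n}|^2\lesssim|I|\sum|z_n|^2$ for $1/2$-separated frequencies and $|I|\ge1$.

Let $m^2$ be the integrand of $V^2+J^2$, and let $I=[x-r,x+r]$ with $r\ge1$. For $t\in I$ we have $|f(t)-P_x(t)|\le\int_I|\partial_sP_s(t)|\,ds$. The inequalities of Cauchy--Schwarz and Ingham give
\begin{equation}\label{eq:duh}
\int_I|f-P_x|^2\lesssim r^4\int_Im^2 .
\end{equation}
Taking $r=1$ and integrating over $x$, we get $\|f\|_2^2\lesssim\sum_n\|A_n\|_2^2+V^2+J^2$. Applied to finite subfamilies of an arbitrary score, this proves the convergence statement.

\textit{Step 2}: The difference in \eqref{eq:freeze} equals $\int(f-P_{t_k})(t_k-t)\,g(t)e^{2\pi i\beta jt}dt$. Cut $\R$ into intervals of length $1/\beta$ and apply Parseval's identity on each. By the decay of $g$, the $\ell^2$ norm over $j$ is at most a constant times
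\[
\sum_{r=1}^\infty r^{-4}\|f-P_{t_k}\|_{L^2(t_k-r,\,t_k+r)} .
\]
By \eqref{eq:duh}, the $\ell^2$ norm of this expression over $k$ is $\lesssim\sum_rr^{-4}r^{5/2}\|m\|_2\lesssim\|m\|_2$. For infinite families, \eqref{eq:freeze} follows by Fatou's lemma.
\end{proof}

\begin{Proposition}[Layer 1]\label{prop:direct}
For every score $\sigma$ and every $f\in L^2(\R)$,
\[
\|Uf-G_\sigma\|\lesssim d(f,\sigma)+V(\sigma)+B(\sigma).
\]
Moreover, $\|\mu_\sigma\|\lesssim V(\sigma)+B(\sigma)$ and $\omega_L(G_\sigma)\le L\,\omega_1(G_\sigma)\lesssim LV(\sigma)$.
\end{Proposition}

\begin{Remark}
This is an $\ell^2$ counterpart of \cite[Proposition 1]{BDH}, uniform in the number of partials.
\end{Remark}

\begin{proof}
The array $(A_n\gamma_j(\xi_n))_{n,j}$ has a time derivative of $\ell^2$ norm $\lesssim v$. The largest and the second largest entry of a family are $1$-Lipschitz in the supremum norm. Therefore, for $s<t$,
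\begin{equation}\label{eq:lip}
\|G(\sigma(t))-G(\sigma(s))\|+\|\mu(\sigma(t))-\mu(\sigma(s))\|\lesssim\int_s^tv .
\end{equation}
Taking $s=t_k$ and $t=t_{k+1}$ bounds $\omega_1(G_\sigma)$. Taking $s=t_k$ and averaging over $t\in[t_k,t_{k+1}]$ bounds $\|\mu_\sigma\|$. Equations \eqref{eq:freeze} and \eqref{eq:mod} now give $\|Uf_{\sigma,\eta}-G_\sigma\|\lesssim J+V+B$. Finally, $\|Uf-Uf_{\sigma,\eta}\|\lesssim\|f-f_{\sigma,\eta}\|_2$ by \eqref{eq:frame}.
\end{proof}

\subsection{Gabor Scattering of Arbitrary Signals}
\noindent
From now on $f\in L^2(\R)$ is arbitrary and $u=Uf$.

\subsubsection{Rigidity of the Channels}
\noindent
We need two elementary facts. First, if $c,c'\in\mathbb C$ and $|\xi-\xi'|\le10$, then
\begin{equation}\label{eq:exp}
\|ce_\xi-c'e_{\xi'}\|_{[0,1]}\;\asymp\;|c-c'|+|c|\,|\xi-\xi'|\;\asymp\;\sup_{t\in\R}\frac{|ce_\xi(t)-c'e_{\xi'}(t)|}{1+|t|}.
\end{equation}
Indeed, the modulus of the difference is $|c-c'+c(e_{\xi-\xi'}(t)-1)|$, and $\|e_\nu-1\|_{[0,1]}\asymp|\nu|$ for $|\nu|\le10$. The roles of $c$ and $c'$ may be exchanged. The second fact is the following.
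\begin{itemize}
\item[(S)] A continuous function $Q$ of polynomial growth with spectrum in $[-2,2]$ is constant if it is constant on $\alpha\Z$.
\end{itemize}
To see this, use $\alpha<1/4$ to choose a smooth $\hat\psi$ that equals $1$ near $[-2,2]$ and is supported in $(-\frac1{2\alpha},\frac1{2\alpha})$. Then apply the sampling formula $Q=\alpha\sum_kQ(t_k)T_{t_k}\psi$ to $Q-Q(0)$.

We measure the distance of a channel from one sinusoid in a local and in a weighted way:
\[
E^0_{j,k}=\min\|F_j-ce_\xi\|_{I_k},\qquad E_{j,k}=\min\,\sup_{t\in\R}\frac{|F_j(t)-ce_\xi(t)|}{(1+|t-t_k|)^3}.
\]
Both minima are taken over $c\in\mathbb C$ and $|\xi-\beta j|\le2$, and both are attained. If $F_j=c_je_{\xi_j}+H_j$, the identity $F_j*g_i=F_i*g_j$ reads
\begin{equation}\label{eq:comp}
c_i\gamma_j(\xi_i)e_{\xi_i}-c_j\gamma_i(\xi_j)e_{\xi_j}=H_j*g_i-H_i*g_j .
\end{equation}
If the sinusoids attain $E_{i,0}$ and $E_{j,0}$, the right side is $\lesssim E_{i,0}+E_{j,0}$ on $I_0$.

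\begin{Lemma}[Local Rigidity]\label{lem:rigid}
For every $\epsilon>0$ there is $N=N(\epsilon,g,\alpha,\beta)$ such that, for all $f$, $j$ and $k$,
\[
E^0_{j,k}\le\epsilon\sum_{|i-j|\le1}E_{i,k}+N\sum_{|i-j|\le1}\ \sum_{|l-k|\le N}|u(i,l+1)-u(i,l)| .
\]
\end{Lemma}

\begin{proof}
\textit{Step 1}: After a time-frequency shift along the lattice, $j=k=0$. Suppose that the claim fails for some $\epsilon$ and every $N$. After normalization we obtain a sequence of signals, whose index we suppress, such that for $|j|\le1$
\begin{equation}\label{eq:seq}
E^0_{0,0}=1,\qquad E_{j,0}\le1/\epsilon,\qquad|F_j(t_{k+1})|-|F_j(t_k)|\to0\quad\text{for each }k .
\end{equation}
Write $F_j=c_je_{\xi_j}+H_j$, where the sinusoid attains $E_{j,0}$. Then $|H_j(t)|\le(1+|t|)^3/\epsilon$. The spectrum of $H_j$ lies in $[-3,3]$, so $H_j$ is reproduced by convolution with a fixed Schwartz function, and $H_j'$ obeys a bound of the same form.

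We pass to subsequences freely. We may thus assume that $\xi_j$ converges and that $H_j\to H_j^*$ locally uniformly and in $\mathcal S'$. We will show that $E^0_{0,0}\to0$, which contradicts \eqref{eq:seq}.

\textit{Step 2}: Suppose that $c_0$ stays bounded. Then $F_0$ converges locally uniformly and in $\mathcal S'$ to a function $F$ of polynomial growth with spectrum in $[-1,1]$. By \eqref{eq:seq} and (S), $|F|^2$ is a constant $a^2$. The function $F$ is entire of exponential type, and $F(z)\overline{F(\bar z)}=a^2$. So either $F=0$ or $F$ has no zeros. By Hadamard's theorem, $F=ce_\xi$ with $\xi\in[-1,1]$. Hence $E^0_{0,0}\to0$.

\textit{Step 3}: Suppose that $|c_0|\to\infty$. Then $F_0/c_0\to e_\xi$ in $\mathcal S'$, where $\xi=\lim\xi_0$, so $|\xi|\le1$. Replacing $f$ by $\bar f$ exchanges the channels $j$ and $-j$, so we may assume $0\le\xi\le1$. In particular $\gamma_1(\xi)>0$. Multiplying $f$ by a unimodular constant, we may also assume $c_0>0$.

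By \eqref{eq:comp} and \eqref{eq:exp}, the numbers
\[
c_1\gamma_0(\xi_1)-c_0\gamma_1(\xi_0)\qquad\text{and}\qquad2\pi c_0\gamma_1(\xi_0)(\xi_1-\xi_0)
\]
are bounded. Let them converge to $z\in\mathbb C$ and $\lambda\in\R$. It follows that $\xi_1\to\xi$. As $\gamma_0$ is nonnegative and bounded, it also follows that $|c_1|\to\infty$ and $c_1/|c_1|\to1$. The limit of \eqref{eq:comp} is
\begin{equation}\label{eq:limit}
(H_0^**g_1-H_1^**g_0)(t)=(z+i\lambda t)\,e_\xi(t).
\end{equation}

For $j=0,1$ put $Z_j=e_{-\xi}H_j^*$. Since $\xi_j\to\xi\in\beta j+[-1,1]$, the spectrum of $Z_j$ lies in $\beta j-\xi+[-1,1]\subset[-2,2]$. Linearizing the modulus gives $|F_j|-|c_j|\to\operatorname{Re}Z_j$ pointwise. By \eqref{eq:seq} and (S), $\operatorname{Re}Z_j$ is constant. Thus $Z_j'=iq_j$ with $q_j$ real. The spectrum of a real function is symmetric, so
\[
\operatorname{supp}\hat q_j\subset[-\rho_j,\rho_j],\qquad\rho_j=1-|\xi-\beta j| .
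\]

\textit{Step 4}: We show that $q_0$ is constant. Let $\gamma_j^\pm(\nu)=\gamma_j(\xi\pm\nu)$ and let $\delta$ be the Dirac mass at $0$. Multiply \eqref{eq:limit} by $e_{-\xi}$, differentiate and divide by $i$. The Fourier transforms of the resulting identity and of its complex conjugate are
\begin{equation}\label{eq:sys}
\gamma_1^+\hat q_0-\gamma_0^+\hat q_1=\lambda\delta,\qquad\gamma_1^-\hat q_0-\gamma_0^-\hat q_1=\lambda\delta .
\end{equation}
Since $\gamma_j^+(0)=\gamma_j^-(0)$, elimination gives
\[
\Delta\hat q_0=\Delta\hat q_1=0,\qquad\text{where }\Delta=\gamma_1^+\gamma_0^--\gamma_1^-\gamma_0^+ .
\]
The function $\Delta$ is odd, and it is positive on $(0,r)$, where $r=\min\{1+\xi,\,1+\beta-\xi\}$. Indeed, the first product is positive there, and the second is either zero or, by \eqref{eq:ratio}, smaller. If $\xi<1$, then \eqref{eq:ratio} also gives $\Delta'(0)>0$. There are three cases.
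\begin{itemize}
\item If $0<\xi<1$, then $\rho_0<r$. The only zero of $\Delta$ on $[-\rho_0,\rho_0]$ is the simple zero at $0$, so $\hat q_0\in\mathbb C\delta$.
\item If $\xi=0$, then $\rho_1<r$, and the same argument gives $\hat q_1\in\mathbb C\delta$. By \eqref{eq:sys}, $\gamma_1^+\hat q_0\in\mathbb C\delta$. Now $\gamma_1^+>0$ near $[0,1]$, and the support of $\hat q_0$ is a symmetric subset of $[-1,1]$. Hence $\hat q_0\in\mathbb C\delta$.
\item If $\xi=1$, then $\hat q_0$ is supported at $0$, and so is the restriction of $\hat q_1$ to $(-r,r)$. All derivatives of $\gamma_0^+$ vanish at $0$, so $\gamma_0^+\hat q_1=0$ on $(-r,r)$. By \eqref{eq:sys} and $\gamma_1^+(0)>0$, again $\hat q_0\in\mathbb C\delta$.
\end{itemize}
Therefore $Z_0(t)=z_0+iqt$ with $q\in\R$. Uniformly on $I_0$,
\[
F_0(t)=(c_0+z_0+iqt)\,e_{\xi_0}(t)+o(1)=(c_0+z_0)\,e_{\xi_0+q/(2\pi c_0)}(t)+o(1).
\]
The last frequency eventually lies in $[-2,2]$. Hence $E^0_{0,0}\to0$.
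\end{proof}

\begin{Proposition}[One Sinusoid per Channel]\label{prop:one}
For every $f\in L^2(\R)$ we have $\sum_{j,k}E_{j,k}^2\lesssim\omega_1(u)^2$.
\end{Proposition}

\begin{proof}
Fix $j$ and let the sinusoid $p_k$ attain $E^0_{j,k}$. Since $[t_k,t_k+1]\subset I_k\cap I_{k+1}$, Equation \eqref{eq:exp} gives
\[
|p_{k+1}(t)-p_k(t)|\lesssim(1+|t-t_k|)\,(E^0_{j,k}+E^0_{j,k+1})\quad\text{for all }t.
\]
By telescoping, $\|F_j-p_k\|_{I_{k+n}}\lesssim(1+|n|)\sum_{|m|\le|n|}E^0_{j,k+m}$. Consequently,
\[
E_{j,k}^2\lesssim\sum_n(1+|n|)^{-6}\|F_j-p_k\|_{I_{k+n}}^2\lesssim\sum_n(1+|n|)^{-3}\sum_{|m|\le|n|}(E^0_{j,k+m})^2 .
\]
Summing over $j$ and $k$, we obtain $\|E\|\le C_0\|E^0\|$ with $C_0=C_0(\alpha)$.

Each $F_j$ has spectrum in an interval of length $2$, so $\|E^0\|^2\le\sum_{j,k}\|F_j\|_{I_k}^2\lesssim\sum_j\|F_j\|_2^2<\infty$. Lemma~\ref{lem:rigid} gives
\[
\|E^0\|\le3\epsilon\|E\|+3N(2N+1)\,\omega_1(u).
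\]
With $\epsilon=1/(6C_0)$, the first term on the right can be absorbed.
\end{proof}

\subsubsection{Chords}
\noindent
The sinusoids found in different channels are not yet related to each other. We now replace them by one chord for each frame.

\begin{Proposition}[Local Chords]\label{prop:chord}
For every $f\in L^2(\R)$ there are chords $C_k$, $k\in\Z$, with frequencies at least $1$ apart, and a phase $\theta$ for each of their partials, such that the functions
\[
P_{j,k}(t)=\sum_{(a,\xi)\in C_k}a\gamma_j(\xi)e^{2\pi i(\theta+\xi(t-t_k))}
\]
satisfy
\[
\sum_{j,k}\Big(\|F_j-P_{j,k}\|_{I_k}^2+\mu_j(C_k)^2+|u(j,k)-G_j(C_k)|^2\Big)\lesssim\omega_1(u)^2 .
\]
\end{Proposition}

\begin{proof}
We treat $k=0$ and omit this index; the other frames follow by translation. Let $c_je_{\xi_j}$ attain $E_j$, and put $\varepsilon_j=\sum_{|i-j|\le3/\beta}E_i$. By Proposition~\ref{prop:one} and \eqref{eq:mod}, it suffices to construct a chord $C$ with
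\begin{equation}\label{eq:goal}
\mu_j(C)\lesssim\varepsilon_j\qquad\text{and}\qquad\|c_je_{\xi_j}-P_j\|_{I_0}\lesssim\varepsilon_j .
\end{equation}

\textit{Step 1}: Call an index $i$ \emph{centered} if $|\xi_i-\beta i|\le\beta$. In this case $\gamma_i(\xi_i)\asymp1$, and we put $b_i=c_i/\gamma_i(\xi_i)$ and $m_{ij}=|b_i|\gamma_j(\xi_i)$. For centered $i$ and a large constant $K_0$,
\begin{equation}\label{eq:dom}
m_{ij}>K_0(E_i+E_j)\quad\Longrightarrow\quad\|c_je_{\xi_j}-b_i\gamma_j(\xi_i)e_{\xi_i}\|_{I_0}\lesssim E_i+E_j .
\end{equation}
Indeed, \eqref{eq:comp} and \eqref{eq:exp} give
\[
m_{ij}|\xi_i-\xi_j|+|c_j\gamma_i(\xi_j)-b_i\gamma_j(\xi_i)\gamma_i(\xi_i)|\lesssim E_i+E_j .
\]
For large $K_0$, the first term forces $\xi_j$ to be close to $\xi_i$, so that $\gamma_i(\xi_j)\gtrsim1$. It also allows us to replace $\gamma_i(\xi_i)$ by $\gamma_i(\xi_j)$ in the second term. Thus $|c_j-b_i\gamma_j(\xi_i)|\lesssim E_i+E_j$, and \eqref{eq:dom} follows from \eqref{eq:exp}.

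For centered $i,i'$ and any $l$ we deduce
\begin{equation}\label{eq:two}
\min\{m_{il},m_{i'l}\}\,|\xi_i-\xi_{i'}|\lesssim E_i+E_{i'}+E_l .
\end{equation}
Here we may assume that the minimum is positive, so that $|\xi_i-\xi_{i'}|<2$. If the hypothesis of \eqref{eq:dom} fails for $(i,l)$ or for $(i',l)$, the bound is immediate. Otherwise both sinusoids are close to $c_le_{\xi_l}$, hence to each other, and \eqref{eq:exp} applies.

\textit{Step 2}: The $b_i$ are square summable, because $|c_i|\le2\|F_i\|_\infty\lesssim\|F_i\|_2$. Go through the centered indices with $b_i\ne0$ in order of decreasing $|b_i|$. Keep $i$ unless an index $i'$ with $|\xi_i-\xi_{i'}|<1$ has already been kept. Let $C$ consist of the pairs $(|b_i|,\xi_i)$ of the kept indices, with the phases of the $b_i$. The first bound in \eqref{eq:goal} follows from \eqref{eq:two}.

\textit{Step 3}: If $G_j(C)>2K_0\varepsilon_j$, the second bound in \eqref{eq:goal} follows from \eqref{eq:dom} for the largest contribution and from the first bound for the others.

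Let $G_j(C)\le2K_0\varepsilon_j$. Then $|P_j|\lesssim\varepsilon_j$, and it remains to prove $|c_j|\lesssim\varepsilon_j$. We may assume $|c_j|>K_1\varepsilon_j$ with $K_1$ large. Let $\beta i$ be nearest to $\xi_j$, so that $\gamma_i(\xi_j)\gtrsim1$. By \eqref{eq:comp} and \eqref{eq:exp},
\[
|\xi_i-\xi_j|\lesssim1/K_1\qquad\text{and}\qquad|c_i|\gamma_j(\xi_i)\gtrsim|c_j| .
\]
Hence $i$ is centered and $m_{ij}\gtrsim|c_j|$. By construction there is a kept index $i'$, possibly $i$ itself, with $|\xi_i-\xi_{i'}|<1$ and $|b_{i'}|\ge|b_i|$.

Let $\beta l$ be nearest to the midpoint of $\xi_i$ and $\xi_{i'}$. Both frequencies are within $5/6$ of $\beta l$, and $i,i',l$ are within $3/\beta$ of $j$. So \eqref{eq:two} gives $|b_i||\xi_i-\xi_{i'}|\lesssim\varepsilon_j$. We conclude that
\[
|c_j|\lesssim|b_i|\gamma_j(\xi_i)\lesssim|b_i|\gamma_j(\xi_{i'})+\varepsilon_j\le G_j(C)+\varepsilon_j\lesssim\varepsilon_j .\qedhere
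\]
\end{proof}

Next we compare two chords. We call $(a,\xi)\in C$ and $(a',\xi')\in C'$ \emph{partners} if $|\xi-\xi'|\le1/8$. A partial has at most one partner. Put
\[
W(C,C')^2=\sum_{\text{partners}}\big[(a-a')^2+(a+a')^2(\xi-\xi')^2\big]+\sum_{\text{no partner}}a^2 ,
\]
where the last sum includes the partials of both chords.

\begin{Lemma}[Matching]\label{lem:match}
Any two chords satisfy $W(C,C')\lesssim\|G(C)-G(C')\|+\|\mu(C)\|+\|\mu(C')\|$.
\end{Lemma}

\begin{proof}
Put $\varepsilon_j=\sum_{|i-j|\le1}\big(|G_i(C)-G_i(C')|+\mu_i(C)+\mu_i(C')\big)$. Let $(a,\xi)\in C$, let $\beta j$ be nearest to $\xi$, and suppose that $a>K\varepsilon_j$ with $K$ large.

Since $3\beta/2<1$, we have $a\gamma_i(\xi)\gtrsim a$ for $|i-j|\le1$. These contributions exceed $\mu_i(C)$, so they equal $G_i(C)$. It follows that $G_j(C')\gtrsim a$. Let $(a',\xi')\in C'$ attain $G_j(C')$. Then $a'\gtrsim a$ and $|\xi'-\beta j|<1$.

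Assume $\xi'\ge\beta j$; otherwise use $j-1$ in place of $j+1$. Then $\xi'-\beta(j+1)\in[-\beta,1-\beta]$, so $a'\gamma_{j+1}(\xi')\gtrsim a$, and this contribution equals $G_{j+1}(C')$. Therefore
\[
|a\gamma_i(\xi)-a'\gamma_i(\xi')|\le\varepsilon_j\quad\text{for }i=j,j+1 .
\]
The values of $\log(\gamma_{j+1}/\gamma_j)$ at $\xi$ and $\xi'$ thus differ by $\lesssim\varepsilon_j/a$. By \eqref{eq:ratio}, this function is increasing, and its derivative is bounded below on a fixed neighborhood of $\beta j+[-\beta/2,\beta/2]$. For large $K$ we conclude that the two partials are partners and that $a|\xi-\xi'|\lesssim\varepsilon_j$. The inequality for $i=j$ then gives $|a-a'|\lesssim\varepsilon_j$.

The same argument applies with $C$ and $C'$ exchanged. So each term of $W^2$ either involves only partials with $a\le K\varepsilon_j$, or has just been bounded by a multiple of $\varepsilon_j^2$. Each $j$ is used for at most four partials, and summation finishes the proof.
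\end{proof}

\subsubsection{Tracks and Phases}
\noindent
We now link the chords over time. Envelopes and frequencies are interpolated over $L$ frames, whereas the phases are fitted in every frame.

\begin{Proposition}[Tracks]\label{prop:track}
For every $f\in L^2(\R)$ there is a score $\sigma$ with
\[
\|Uf-G_\sigma\|+LV(\sigma)+B(\sigma)\lesssim\omega_L(Uf).
\]
\end{Proposition}

\begin{proof}
\textit{Step 1}: Take the chords of Proposition~\ref{prop:chord}. Put $\varepsilon_k=\|u(k)-G(C_k)\|+\|\mu(C_k)\|$ and
\[
z_k^2=\varepsilon_k^2+\varepsilon_{k+L}^2+\|u(k+L)-u(k)\|^2+\frac1L\sum_{s=0}^{L-1}\|u(k+s)-u(k)\|^2 .
\]
Then $\sum_kz_k^2\lesssim\omega_L(u)^2$. Hence some residue class $\mathcal K$ modulo $L$ satisfies
\begin{equation}\label{eq:class}
L\sum_{k\in\mathcal K}z_k^2\lesssim\omega_L(u)^2 .
\end{equation}
Lemma~\ref{lem:match} gives $W(C_k,C_{k+L})\lesssim z_k$.

\textit{Step 2}: For $k\in\mathcal K$ we pass from $C_k$ to $C_{k+L}$ during $[t_k,t_{k+L}]$ as follows.
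\begin{itemize}
\item Between partners, amplitude and frequency are interpolated linearly.
\item A partial of $C_k$ without partner fades linearly to zero during the first half of the interval, at constant frequency.
\item A partial of $C_{k+L}$ without partner rises linearly from zero during the second half, at constant frequency.
\end{itemize}
Each maximal chain of partners defines one pair $(A_n,\xi_n)$. Outside its lifetime we extend it with zero amplitude and constant frequency.

In the first half of the interval, the active frequencies are within $1/8$ of distinct frequencies of $C_k$. In the second half, the same holds with $C_{k+L}$. So they are always at least $3/4$ apart. Every chord satisfies $\sum a^2\lesssim\|G(C)\|^2$, and $\|G(C_k)\|\le\|u(k)\|+\varepsilon_k$. Hence $\sum_n\|A_n\|_2^2<\infty$.

\textit{Step 3}: On $[t_k,t_{k+L}]$ we have $v\lesssim W(C_k,C_{k+L})/L\lesssim z_k/L$. So $\sigma$ is a score, and $\sigma(t_k)=C_k$ for $k\in\mathcal K$. By \eqref{eq:lip}, for $t$ in this interval and $0\le s<L$,
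\[
\|\mu(\sigma(t))\|\lesssim z_k,\qquad\|u(k+s)-G_\sigma(k+s)\|\lesssim\|u(k+s)-u(k)\|+z_k .
\]
Each of $L^2V^2$, $B^2$ and $\|u-G_\sigma\|^2$ is therefore bounded by a multiple of the left side of \eqref{eq:class}.
\end{proof}

\begin{Proposition}[Phases]\label{prop:phase}
For every score $\sigma$ and every $f\in L^2(\R)$,
\[
d(f,\sigma)\lesssim\|Uf-G_\sigma\|+V(\sigma)+B(\sigma).
\]
\end{Proposition}

\begin{Remark}
This is the converse of Proposition~\ref{prop:direct}. A signal whose sampled magnitudes fit a score is close to a tone with that score.
\end{Remark}

\begin{proof}
Denote the right side by $Y$.

\textit{Step 1}: By Proposition~\ref{prop:direct}, $\omega_1(u)\le2\|u-G_\sigma\|+\omega_1(G_\sigma)\lesssim Y$ and $\|\mu_\sigma\|\lesssim Y$. Proposition~\ref{prop:chord} and Lemma~\ref{lem:match} then give $\sum_kW(C_k,\sigma(t_k))^2\lesssim Y^2$.

If $A_n(t_k)>0$ and this partial has a partner in $C_k$, let $\theta_{n,k}$ be the phase of the partner. Otherwise let $\theta_{n,k}=0$. Put
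\[
Q_{j,k}(t)=\sum_nA_n(t_k)\gamma_j(\xi_n(t_k))\,e^{2\pi i(\theta_{n,k}+\xi_n(t_k)(t-t_k))}.
\]
On $I_k$, the terms of two partners in $P_{j,k}$ and $Q_{j,k}$ differ by $\lesssim|a-a'|+a|\xi-\xi'|$. Each partial occurs in boundedly many channels, and each channel contains boundedly many partials. Hence $\sum_j\|P_{j,k}-Q_{j,k}\|_{I_k}^2\lesssim W(C_k,\sigma(t_k))^2$. It follows that
\begin{equation}\label{eq:Q}
\sum_{j,k}\varepsilon_{j,k}^2\lesssim Y^2,\qquad\text{where }\varepsilon_{j,k}=\|F_j-Q_{j,k}\|_{I_k}+\mu_\sigma(j,k).
\end{equation}

\textit{Step 2}: We show that consecutive phases are consistent. Define $\zeta_{n,k}\in[-\frac12,\frac12)$ and $y_{n,k}$ by
\[
\zeta_{n,k}\equiv\theta_{n,k+1}-\theta_{n,k}-\int_{t_k}^{t_{k+1}}\xi_n\pmod1,\qquad y_{n,k}=\int_{t_k}^{t_{k+1}}\big(|A_n'|+A_n|\xi_n'|\big).
\]
Then $\sum_{n,k}y_{n,k}^2\lesssim V^2$. Let $a=A_n(t_k)>0$ and $\xi=\xi_n(t_k)$, and let $\beta j$ be nearest to $\xi$. We claim that
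\begin{equation}\label{eq:defect}
a|\zeta_{n,k}|\lesssim z,\qquad\text{where }z=y_{n,k}+\varepsilon_{j,k}+\varepsilon_{j,k+1}.
\end{equation}

We may assume $a>Kz$ with $K$ large. On $[t_k,t_{k+1}]$ we then have $A_n\ge a/2$ and $|\xi_n-\xi|\le2z/a$. So the $n$-th partial contributes $\gtrsim a$ to channel $j$ at both endpoints, and it is the largest contribution at both. Compare $Q_{j,k}$ and $Q_{j,k+1}$ with $F_j$ at the point $t_{k+1}\in I_k\cap I_{k+1}$. This gives, for some $r\ge0$,
\[
\big|a\gamma_j(\xi)e^{2\pi i(\theta_{n,k}+\alpha\xi)}-re^{2\pi i\theta_{n,k+1}}\big|\le4z .
\]
We have $|e^{2\pi i\theta}-r'|\ge2\operatorname{dist}(\theta,\Z)$ for all $r'\ge0$, and $a\,|\alpha\xi-\int_{t_k}^{t_{k+1}}\xi_n|\le z$. This proves \eqref{eq:defect}. Each pair $(j,k)$ is used for at most two indices $n$, so $\sum_{n,k}A_n(t_k)^2\zeta_{n,k}^2\lesssim Y^2$.

\textit{Step 3}: Define $\eta_n$ by $\eta_n(0)=\theta_{n,0}$ and $\eta_n'=\xi_n+\zeta_{n,k}/\alpha$ on $(t_k,t_{k+1})$. On this interval $A_n\le A_n(t_k)+y_{n,k}$, so Step 2 gives $J(\sigma,\eta)\lesssim Y$.

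Since $\eta_n(t_k)\equiv\theta_{n,k}$ modulo $1$, the inner sum in \eqref{eq:freeze} equals $Q_{j,k}(t_k)$. Equations \eqref{eq:frame}, \eqref{eq:freeze} and \eqref{eq:Q} now give
\[
\|f-f_{\sigma,\eta}\|_2^2\lesssim\sum_{j,k}|F_j(t_k)-(f_{\sigma,\eta}*g_j)(t_k)|^2\lesssim Y^2 .\qedhere
\]
\end{proof}

\subsection{Invariance and Deformation Stability}
\noindent
We can now characterize the signals that the first layer captures, and the pairs of such signals that it identifies.

\begin{Theorem}[Inverse Theorem]\label{thm}
Assume (W), (G) and (O). For all $f,h\in L^2(\R)$,
\begin{align}
R(f)&\asymp\mathcal D_L(f),\label{eq:main}\\
\|Sf-Sh\|+R(f)+R(h)&\asymp\inf_\sigma\big\{d(f,\sigma)+d(h,\sigma)+LV(\sigma)+B(\sigma)\big\}.\label{eq:pair}
\end{align}
The constants depend only on $g,\alpha,\beta$ and $\kappa$.
\end{Theorem}

\begin{Remark}
The quantity $\mathcal D_L(f)$ is the value of a nonconvex problem over all decompositions of $f$ into partials. By \eqref{eq:main}, one Gabor transform and one average determine it up to a constant factor. The score of Proposition~\ref{prop:track} solves the problem up to such a factor, for every input.

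Note also that $L$ multiplies the variation but not the drift. Amplitudes and frequencies must persist over the averaging length, while phases need only be coherent over the length of the window.
\end{Remark}

\begin{proof}
Equation \eqref{eq:main} is the case $h=f$ of \eqref{eq:pair}. Let $\sigma$ be any score. By Lemma~\ref{lem:avg} and Proposition~\ref{prop:direct},
\[
R(f)\lesssim\omega_L(Uf)\le2\|Uf-G_\sigma\|+\omega_L(G_\sigma)\lesssim d(f,\sigma)+LV(\sigma)+B(\sigma),
\]
and likewise for $h$. Moreover, $\|Sf-Sh\|\le\|Uf-G_\sigma\|+\|Uh-G_\sigma\|$. This bounds the left side of \eqref{eq:pair} by a multiple of the right side.

Conversely, denote the left side by $X$. Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:US}
\|Uf-Uh\|\le\|Uf-Sf\|+\|Sf-Sh\|+\|Sh-Uh\|\lesssim X .
\end{equation}
Let $\sigma$ be the score that Proposition~\ref{prop:track} assigns to $f$. Then $\|Uf-G_\sigma\|+LV+B\lesssim X$, and \eqref{eq:US} gives $\|Uh-G_\sigma\|\lesssim X$. Proposition~\ref{prop:phase} yields $d(f,\sigma)+d(h,\sigma)\lesssim X$.
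\end{proof}

As in \cite{BDH}, a frequency modulation of a tone $f=\sum_nA_ne^{2\pi i\eta_n}$ is a function
\[
\mathfrak D_\tau f=\sum_nA_ne^{2\pi i(\eta_n+\tau_n)}.
\]
We allow all real, locally absolutely continuous $\tau_n$ for which $|\tau|_\sigma=(\sum_n\|A_n\tau_n'\|_2^2)^{1/2}$ is finite.

\begin{Corollary}[Converse to Deformation Stability]\label{cor}
Assume (W), (G) and (O), and let $\Phi$ be conservative. Let $f=f_{\sigma,\eta}$ be a tone with $\eta_n'=\xi_n$, and put $\Theta=LV(\sigma)+B(\sigma)$. Then, for every $h\in L^2(\R)$,
\[
\|\Phi h-\Phi f\|+\Theta\;\asymp\;\inf_\tau\big\{\|h-\mathfrak D_\tau f\|_2+|\tau|_\sigma\big\}+\Theta .
\]
\end{Corollary}

\begin{Remark}
The number $\Theta$ is small if the tone is steady over $L$ frames and its partials are resolved. In \cite[Proposition 3]{BDH}, the feature distance is bounded from above when the $\tau_n$ are uniformly small. Here the $\tau_n$ may be large, and the estimate is two-sided.

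The corollary also answers, at such tones, the question raised in \cite{BDH} of whether the Gabor transform is an optimal first step. Let $\Psi$ be any $1$-Lipschitz map from $L^2(\R)$ into a normed space with $\|\Psi(\mathfrak D_\tau f)-\Psi f\|\le|\tau|_\sigma+\Theta$ for all $\tau$. Then
\[
\|\Psi h-\Psi f\|\lesssim\|\Phi h-\Phi f\|+\Theta\quad\text{for all }h\in L^2(\R).
\]
Up to a constant and the term $\Theta$, no feature extractor with this stability separates $f$ from other signals better than GS does.
\end{Remark}

\begin{proof}
The infimum equals $d(h,\sigma)$, and $d(f,\sigma)=0$. Proposition~\ref{prop:direct} gives $\|Uf-G_\sigma\|\lesssim\Theta$ and
\[
\|\Phi h-\Phi f\|\le\|Uh-Uf\|\lesssim d(h,\sigma)+\Theta .
\]
Conversely, $R(f)\lesssim\Theta$ by \eqref{eq:main}, and $R(h)=\|\Phi'h\|\le R(f)+\|\Phi h-\Phi f\|$. Equation \eqref{eq:US} then gives $\|Uh-G_\sigma\|\lesssim\|\Phi h-\Phi f\|+\Theta$. Proposition~\ref{prop:phase} finishes the proof.
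\end{proof}

\subsection{Examples on Coarser Lattices}\label{sec:ex}
\noindent
On a coarser time lattice, beats can fall between the samples. On a coarser frequency lattice, two interleaved combs of partials can have almost the same magnitudes.

\begin{Proposition}[Sharpness]\label{prop:sharp}
Fix $\phi$ as in (O).
\begin{itemize}
\item[(a)] Let $\alpha,\beta>0$ and let $g$ be a Schwartz window such that $\hat g$ is real and even and $\hat g(\frac1{4\alpha})\neq0$. Then $R$ is not comparable to any translation invariant functional. In particular, \eqref{eq:main} fails under (W) whenever $\alpha>1/4$.
\item[(b)] If (W) holds, $\alpha<1/4$ and $2/3\le\beta<2$, then \eqref{eq:pair} fails.
\end{itemize}
\end{Proposition}

\begin{Remark}
Part (a) applies to the Gaussian on every lattice. Some restriction on the spectrum of the window is therefore necessary in Theorem~\ref{thm}.
\end{Remark}

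\begin{proof}
Fix a nonzero $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and put $\chi_N=N^{-1/2}\chi(\cdot/N)$, so that $\|\chi_N'\|_2\to0$. By Lemma~\ref{lem:freeze}, the sampled channels of $\chi_Ne_\xi$ equal $\gamma_j(\xi)\chi_N(t_k)e_\xi(t_k)$, up to an error that is $o(1)$ in $\ell^2$ as $N\to\infty$. Lemma~\ref{lem:avg} remains valid, since its proof uses only (O).

(a) Let $\nu=1/(4\alpha)$ and $f_N=\chi_N(e_{-\nu}+ie_\nu)$. Then
\[
Uf_N(j,k)=\chi_N(t_k)\,|\gamma_j(-\nu)+i(-1)^k\gamma_j(\nu)|+o(1).
\]
The second factor does not depend on $k$, so $R(f_N)\to0$. For the translate $T_{-\alpha/2}f_N$, this factor becomes $|\gamma_j(-\nu)-(-1)^k\gamma_j(\nu)|$. For $j=0$ it alternates between $0$ and $2|\hat g(\nu)|$. Hence $R(T_{-\alpha/2}f_N)$ stays bounded away from zero. Since $\mathcal D_L$ is translation invariant, both claims follow.

(b) Let $f=\chi_N\sum_{n=1}^me_{(2n+1/2)\beta}$ and $h=e_\beta f$. As $3\beta/2\ge1$, the $n$-th partial of $f$ contributes only to the channels $2n$ and $2n+1$, with the same weight $\hat g(\beta/2)$. Up to $o(1)$, the arrays $Uf$ and $Uh$ thus differ only in the channels $2$ and $2m+2$. Also $R(f),R(h)\to0$. For large $N$, the left side of \eqref{eq:pair} is therefore bounded independently of $m$.

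Let $\widetilde U$ denote the magnitudes for the window with Fourier transform $\hat g(4\,\cdot)$ and the lattice $\alpha\Z\times\frac\beta2\Z$. Each of these channels contains at most one partial of any chord. By Lemma~\ref{lem:freeze}, $\widetilde Uf_{\sigma,\eta}$ is then within a multiple of $V+J$ of an array that depends only on $\sigma$. So $\|\widetilde Uf-\widetilde Uh\|$ is bounded by a multiple of the right side of \eqref{eq:pair}.

On the other hand, the $m$ channels centered at $(2n+\frac12)\beta$ contain a partial of $f$ and none of $h$. Hence $\|\widetilde Uf-\widetilde Uh\|\gtrsim\sqrt m$ for large $N$. Letting $m\to\infty$ finishes the proof.
\end{proof}

\section{Discussion and Future Work}
\noindent
The tone model entered the theory of GS as an assumption on the signal. For band-limited windows satisfying (W), lattices satisfying (G) and averages satisfying (O), we have shown that it is forced by the transform. The energy missed by the first output is comparable to the squared distance to this model. At a steady tone with resolved partials, a conservative network forgets slowly varying phases of the partials and nothing else.

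Several points remain open. The constants come from the compactness argument in Lemma~\ref{lem:rigid} and are not explicit. The borderline case $\alpha=1/4$ is not decided. Proposition~\ref{prop:sharp} excludes the Gaussian on lattices, but not the Gaussian transform without sampling in time. Constant-$Q$ filter banks are not covered either.

Finally, Theorem~\ref{thm} treats the layers beyond the first together. When the envelopes vary quickly on the averaging scale, Propositions~\ref{prop:direct} and~\ref{prop:phase} still describe the unaveraged first layer, but the term $\Theta$ in Corollary~\ref{cor} is large. The next step would be to characterize, in terms of the signal itself, the sounds that the first two outputs capture.

\end{document}
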